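\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[super,sort&compress]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}

\title{Self-repairing networks with order-optimal memory capacity under synaptic turnover}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Memories can last far longer than the synapses that store them, yet the classical capacity results for neural networks treat synapses as permanent. We consider $N$ binary neurons with $d$ binary synapses per neuron. Every synapse is erased at rate $\lambda\le1$ per time step, and synapses interact only through neural activity. For large $d\le N$ and storage times $T\ge d$ with $NT\le\exp(d^c)$, where $c>0$ is a constant, we prove that the capacity over all architectures and plasticity rules is $(N/\lambda)\ln(1+\lambda d)$ bits, up to constant factors. The formula is asymptotically exact when $d/N\to0$, $\ln(NT)=d^{o(1)}$, and $\lambda d$ tends to $0$ or $\infty$. It is attained by threshold neurons with Hebbian synapses that continually decode an expander code, while the wiring of the decoder also turns over. We prove two obstructions as well. A network in detailed balance, with bounded energy per synapse, keeps only $O(N)$ bits after $d$ synaptic lifetimes. If every neuron misfires with constant probability, a bounded number of local overwrite rules keep a vanishing number of bits per synapse after $O(\ln d)$ lifetimes.
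\end{abstract}

\section*{Introduction}

The capacity of a neural memory is ordinarily bounded by counting synapses. A network of $N$ neurons with $d$ binary synapses each holds about $Nd$ bits at most, and associative networks can store a number of arbitrary patterns proportional to $d$ \cite{Hopfield,Gardner}. This accounting assumes that synapses stay as they were written. They do not: dendritic spines in the mouse hippocampus have estimated lifetimes of one to two weeks \cite{Attardo}. How a memory can outlast its substrate is an old question \cite{Crick}.

Chaudhuri and Fiete \cite{CF} pointed out that a neural memory, unlike a code in Shannon's theory, must contain its own decoder. Using expander codes \cite{SS}, they built Hopfield networks with exponentially many stable states that correct errors in a constant fraction of the input neurons. These networks protect order $N$ bits of activity by means of synapses that are assumed to be perfect. Their requirement suggests a harder problem. Can a network protect the order $Nd$ bits in its synapses, when its decoder is built from the same failing synapses?

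Three lines of work bear on this problem. Theories of bounded synapses describe how a memory fades under plasticity events that are unrelated to it \cite{AF,LG,BF}. They do not cover a network that reads its synapses and acts on what it finds. Models of rehearsal \cite{WK,FvR,Shaham} and of protected components of connectivity \cite{Susman} show, by simulation and approximate analysis, that particular networks can retain memories while their synapses change. They do not identify the best possible capacity. Finally, fault-tolerant memories store information at a constant rate in unreliable components \cite{Taylor,CV}, but they use permanent wiring and a number of correcting gates proportional to the number of bits. A neural network has only one gate for every $d$ synapses. Limits set by the speed of repair have been studied for distributed storage \cite{Dimakis,Luby} and, together with their thermodynamic cost, for general noisy memories \cite{Tanabe}. We know of no matching bounds for neural networks.

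Here we give such bounds for binary neurons and synapses. The upper bound allows any neural dynamics, any form of replay and any activity-dependent plasticity. The matching network has three cell types, two Hebbian rules and no permanent synapses. We then show that two features of the usual attractor setting, energy-based dynamics and a constant error rate in every neuron, each obstruct high capacity under the assumptions stated below.

\section*{Results}

\subsection*{A capacity law for volatile synapses}

A \emph{plastic network} has activity $x(t)\in\{0,1\}^N$ and synaptic states $w(t)\in\{0,1\}^S$, with $S\le Nd$. The neurons may respond to the state $Z(t)=(x(t),w(t))$ in any way. Each synapse may change in any way that depends on its own state and on the activity of the whole network. In addition, at every step each synapse is independently reset to $0$ with probability $1-e^{-\lambda}$ (Methods). We call $1/\lambda$ the synaptic lifetime, and assume $0<\lambda\le1$ throughout.

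As in work on storage in spin systems \cite{GBP}, we measure what remains at time $T$ by the mutual information $I_T=I(Z(0);Z(T))$, in bits. The \emph{capacity} $C_T$ is the supremum of $I_T$ over all plastic networks with the given $N,d,\lambda$ and all distributions of the initial state. Define
\[
\Phi=\frac N\lambda\ln(1+\lambda d).
\]

\begin{theorem}\label{thm:law}
Let $T\ge d$.
\begin{enumerate}
\item[(a)] If $\lambda d\le1$ then $C_T\le N+Nd$. If $\lambda d\ge1$ then $C_T\le2N+(N/\lambda)(1+\ln(\lambda d))$.
\item[(b)] There are absolute constants $c,d_0>0$ such that $c\,\Phi\le C_T\le3\Phi$ whenever $d_0\le d\le N$ and $NT\le\exp(d^c)$.
\item[(c)] $C_T/\Phi\to1$ along every sequence of parameters with $d\to\infty$, $d/N\to0$, $\ln(NT)=d^{o(1)}$, and either $\lambda d\to0$ or $\lambda d\to\infty$.
\end{enumerate}
\end{theorem}

The controlling quantity is $\lambda d$, roughly the number of synapses that one neuron loses per step. When it is small, a sparse network keeps nearly one bit per synapse even if every synapse is erased many times over. When it is large, adding synapses improves capacity only logarithmically. For $d=N$ and $\lambda=1/N$, part (b) gives $2^{\Omega(N^2)}$ memory states that remain distinguishable for a stretched-exponential number of synaptic lifetimes.

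The upper bound has a simple origin. Information that is present now either passed through the neurons during the last $s$ steps or stayed in a synapse that survived those steps. The two routes carry about $Ns$ and $Nde^{-\lambda s}$ bits, and we choose the best $s$ (SI Section 1). The substance of parts (b) and (c) is that ordinary model neurons can meet this bound.

\subsection*{A self-repairing network}

The network has $d$ excitatory \emph{clock cells}, $d$ inhibitory \emph{index cells} and $N-2d$ \emph{content cells}. All clock cells project to all clock and index cells, and all index cells project to all content cells. Thus every neuron receives $d$ synapses. The neurons are threshold units with Boltzmann noise at inverse temperature $\beta$. A synapse turns on when a presynaptic spike is followed by a postsynaptic spike. An inhibitory synapse turns off when a presynaptic spike is followed by silence. All synapses turn over at the same rate.

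\begin{theorem}\label{thm:net}
For every $\epsilon>0$ there are $A,c>0$ with the following property. Suppose that $A\le d<N/2$, that $A\le\beta\le\infty$, and that either $\lambda d\le1/A$ or $\lambda d\ge A$. Then there are biases, depending only on cell type, and an integer $M\le d$ with
\[
M\ge(1-\epsilon)\,\frac{\ln(1+\lambda d)}{\lambda}
\]
such that any $M$ patterns in $\{0,1\}^{N-2d}$ can be stored in the initial state. The content cells replay the patterns in prescribed blocks of time that begin at most $3M$ steps apart. With probability at least $1-NT\exp(-d^c)$, every replay completed by time $T$ has two properties:
\begin{enumerate}
\item[(i)] each content cell has the correct value in all but at most $\epsilon M$ patterns;
\item[(ii)] a fixed decoding map recovers all $M$ patterns exactly from the spikes in that replay.
\end{enumerate}
\end{theorem}

In the network of Chaudhuri and Fiete, a codeword is spread across neurons and other neurons check its constraints. Here a codeword is spread across the synapses of a single content cell, and that cell checks the constraints one after another in time. When index cells fire, the content cell reads the corresponding synapses and overwrites them with its response. This operation is a destructive NOR gate, and it suffices to run an expander decoder (SI Sections 2 and 3). All content cells execute the same instructions on their own codewords, so they share the cost of the decoder.

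The instructions come from the clock, a sequence memory of the Willshaw type \cite{Willshaw}. The expander graph is recorded only in the states of the synapses from clock cells to index cells. These states are renewed by being used (SI Section 4). A chain of cells that reads out learned patterns goes back to Grossberg \cite{Grossberg}, and the inhibitory rule is a binary version of that of Vogels et al.\ \cite{Vogels}

\subsection*{Energy-based dynamics cannot protect synapses}

It is natural to try to protect synapses as a Hopfield network protects activity, by making the desired states deep minima of an energy. This fails, because at fixed activity the synapses relax independently of each other.

To state the result we use continuous time. Each synapse turns on and off at rates that depend on $x$, with off-rate at least $\lambda$. The neural transition rates are arbitrary, and every transition has a reverse. Let $Q_T$ be the expected heat released by time $T$, in units of the thermal energy (Methods).

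\begin{theorem}\label{thm:heat}
For every such network and every $T>0$,
\[
I_T\le N+\frac{N+S+Q_T/\ln2}{\lambda T}.
\]
If the rates obey detailed balance for an energy $E(x,w)$, then $Q_T\le\max E-\min E$.
\end{theorem}

Consider a Boltzmann machine whose neurons and synapses relax under a common energy with range $O(Nd)$. After $d$ synaptic lifetimes it holds $O(N)$ bits, however fast its neurons are. Thus the order $N$ bits of an exponential-capacity attractor network are a ceiling for this kind of dynamics. Over long times, every bit beyond the first $N$ costs at least $\ln2$ units of heat per synaptic lifetime.

\subsection*{Background firing limits capacity}

Boltzmann noise almost never affects a neuron that is far from threshold, and the index cells in Theorem \ref{thm:net} are reliably silent for most of the time. Suppose instead that every neuron errs with constant probability at every step.

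An \emph{overwrite rule} sets a synapse to $1$, sets it to $0$, or leaves it alone, with probabilities determined by its presynaptic and postsynaptic activity. This class includes the two rules above and the usual stochastic Hebbian rules \cite{AF}.

\begin{theorem}\label{thm:noise}
For every $0<p\le1/2$ there is a constant $C$ with the following property. Suppose that at every step, whatever the state of a plastic network, each neuron takes each of its two values with probability at least $p$. Suppose that each synapse follows one of $r$ overwrite rules. If $d\ge C$ and $T\ge C(\ln d)/\lambda$, then
\[
I_T\le C\,r\,N\,d^{2/3}\ln^3d .
\]
\end{theorem}

For fixed $p$ and $r$ the information per synapse tends to zero as $d$ grows. The bound holds however slow the turnover, however small the learning rates, and however the activity responds to the synapses. Fast plasticity records only a short stretch of activity. Slow plasticity records a long stretch, but we show that a small sample of that stretch nearly determines the outcome, even in the presence of feedback (SI Section 7).

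\section*{Discussion}

Under turnover, a memory is limited both by the number of synapses and by the number of bits that the neurons can broadcast during a synaptic lifetime. Theorem \ref{thm:law} says how the two limits combine. Theorems \ref{thm:heat} and \ref{thm:noise} say, within their respective models, that high capacity also requires sustained dissipation and some reliable neurons. These conditions are suggestive of replay organized by sparsely firing index cells, although our circuit is not meant as a model of a particular brain area.

The upper bound extends directly to richer synapses. If each has $2^b$ states, all erased by turnover, then Theorem \ref{thm:law}(a) holds with $bd$ in place of $d$. Internal synaptic complexity therefore helps only logarithmically when turnover is fast.

The construction has limitations. Neurons are permanent and update synchronously, and turnover only erases synapses. Recall is by replay and not from a cue. The network keeps its own errors below a small fraction, and removing the last of them is left to the readout. The constants are large and have not been optimized. We do not know the exact capacity when $\lambda d$ is of order one, or whether the exponent $2/3$ in Theorem \ref{thm:noise} is best possible.

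\section*{Methods}

\subsection*{Plastic networks}
A time step has three stages. First, $x(t+1)$ is drawn from a distribution that depends on $Z(t)$. Second, synapse $e$ takes the value $f_e(w_e(t),x(t),x(t+1),\omega_e(t))$, where $f_e$ is any function and the $\omega_e(t)$ are independent random variables. Third, each synapse is independently reset to $0$ with probability $1-e^{-\lambda}$, giving $w(t+1)$. A synapse in state $0$ may later be turned on again. The parameters $N$, $d$ and $T$ are positive integers.

For a synapse from $j$ to $i$, an overwrite rule is a pair of functions $u,v\ge0$ of $(x_j(t),x_i(t+1))$ with $u+v\le1$. The synapse is set to $1$ with probability $u$, is set to $0$ with probability $v$, and is otherwise unchanged.

\subsection*{The three-population network}
Let $\sigma_j=1$ for clock cells and $\sigma_j=-1$ for index cells. Neuron $i$ fires at time $t+1$ if
\[
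\sum_j\sigma_jw_{ij}(t)x_j(t)+b_i+\xi_i(t)/\beta>0 ,
\]
where the sum is over its $d$ inputs. The $\xi_i(t)$ are independent standard logistic variables, so $P(|\xi_i(t)|\ge y)\le2e^{-y}$. The case $\beta=\infty$ gives deterministic neurons. If $x_j(t)=1$, an excitatory synapse takes the value $\max(w_{ij}(t),x_i(t+1))$ and an inhibitory synapse takes the value $x_i(t+1)$. If $x_j(t)=0$ the synapse is unchanged. Turnover then acts as above.

\subsection*{Continuous time and heat}
For Theorem \ref{thm:heat}, $Z(t)$ is a Markov process with rates $k(z,z')$, where $k(z,z')>0$ implies $k(z',z)>0$. A transition changes either the activity or one synapse. Synapse $e$ turns on at rate $k_e^+(x)>0$ and off at rate $k_e^-(x)\ge\lambda$. The heat $Q_T$ is the expected sum of $\ln[k(z,z')/k(z',z)]$ over the transitions $z\to z'$ made by time $T$ \cite{Schnakenberg}. Detailed balance means that this logarithm equals $E(z)-E(z')$.

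\bigskip
\begin{center}{\bf\Large Supplementary Information}\end{center}

\section{The upper bound}

If a random variable $\Omega$ is independent of $Z(0)$, then
\begin{equation}\label{eq:basic}
I_T\le I(Z(0);Z(T)\mid\Omega)\le H(Z(T)\mid\Omega).
\end{equation}
Fix an integer $0\le s\le T$, and let $\Omega$ consist of the variables $\omega_e(t)$ and the resets in the last $s$ steps. It determines the set $U$ of synapses that are not reset in those steps, and $\E|U|=Se^{-\lambda s}$.

Given $\Omega$, the state $Z(T)$ is a function of $x(T-s),\dots,x(T)$ and the values $w_e(T-s)$ for $e\in U$. Indeed, each synapse outside $U$ can be recomputed from its last reset onward. Hence
\begin{equation}\label{eq:cut}
I_T\le N(s+1)+Nd\,e^{-\lambda s}.
\end{equation}
Take $s=0$ if $\lambda d\le1$, and $s=\lceil\ln(\lambda d)/\lambda\rceil\le d$ if $\lambda d\ge1$. This proves Theorem \ref{thm:law}(a).

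\section{Expander codes}

In Sections 2--5 we fix $0<\epsilon\le1/10$ and prove Theorem \ref{thm:net} with $6\epsilon$ in place of $\epsilon$. Constants depend only on $\epsilon$, and $A$ is chosen last and sufficiently large.

Let $\Delta=\lceil32/\epsilon\rceil$. We use parity-check codes of length $n$ in which every bit belongs to $32$ checks and every check contains $\Delta$ bits. There are at most $\epsilon n$ checks, so the dimension $M$ is at least $(1-\epsilon)n$. Fix $M$ \emph{information positions} whose values can be chosen freely and determine the codeword. A \emph{decoding round} simultaneously flips every bit that has more than $16$ violated checks. The following lemma is a form of the theorem of Sipser and Spielman \cite{SS}.

\begin{lemma}\label{lem:code}
There is a constant $0<\rho\le\epsilon/2$ such that, for every multiple $n$ of $\Delta$, some such code has the following property. If a word differs from a codeword in at most $\rho n$ positions, one decoding round at least halves the number of differences.
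\end{lemma}

\begin{proof}
Take as checks the blocks of $32$ independent uniform partitions of the bits into sets of size $\Delta$. Write $\Gamma(U)$ for the checks that meet a set $U$ of bits, and put $\gamma=(3e\,2^{32}\Delta^2)^{-1}$. For $|U|=u\le\gamma n$, reveal the $32u$ memberships of its elements in turn. Each repeats an earlier check with conditional probability at most $u\Delta/n$. The probability that some such $U$ has more than $2u$ repeats is at most
\[
\sum_{1\le u\le\gamma n}\Big(\frac{en}{u}\Big)^u2^{32u}\Big(\frac{u\Delta}{n}\Big)^{2u}\le\sum_{u\ge1}3^{-u}<1 .
\]
So we may fix a code with $|\Gamma(U)|\ge30|U|$ whenever $|U|\le\gamma n$.

Put $\rho=\gamma/(1+2\Delta)$. Let $U$ be the set of errors, with $|U|\le\rho n$, and let $W$ be the set of correct bits that are flipped. Each bit of $W$ has at least $17$ checks in $\Gamma(U)$, so $|W|\le2\Delta|U|$ and expansion applies to $U\cup W$. It gives $30(|U|+|W|)\le32|U|+15|W|$, that is, $|W|\le2|U|/15$.

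An error that is not flipped lies in at least $16$ satisfied checks, each of which contains another error. The number of memberships of errors in checks with two or more errors is at most $2(32|U|-|\Gamma(U)|)\le4|U|$. Thus at most $|U|/4$ errors are not flipped. Finally, $2/15+1/4<1/2$.
\end{proof}

\section{Decoding within a single neuron}

Form $R$ disjoint groups of $m$ index cells, called \emph{registers}. Any remaining index cells will stay silent. An \emph{instruction} is a set of one or two registers, and it is issued when exactly their cells fire.

Fix a content cell, and let $z_a$ be its response to the last instruction that contained register $a$. The plasticity rule set all $m$ synapses from $a$ to this cell equal to $z_a$. Since the synapses are inhibitory, a suitable positive bias (Section 5) makes the cell fire just when all the registers in the instruction hold $0$. The intended effect of an instruction is therefore
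\[
[a]:\ z_a\leftarrow\neg z_a,\qquad\qquad[a,b]:\ z_a,z_b\leftarrow\neg(z_a\vee z_b).
\]
The new value is also the cell's output. In this section we allow some instructions to be \emph{faulty}, meaning that an arbitrary bit is output and written.

\begin{lemma}\label{lem:routine}
For every Boolean function there is a finite sequence of instructions which, in the absence of faults, evaluates it on given input registers and stores the result in a given target register. The target may be one of the inputs. The sequence uses finitely many scratch registers with arbitrary initial contents, and has no net effect on any other register except the target.
\end{lemma}

\begin{proof}
The sequence $[a,b],[a],[a,b]$ makes two registers equal, then opposite, then both $0$. So any register can be cleared with the help of a scratch register. If $z_b=0$, then $[a,b],[a],[b]$ copies $z_a$ to $b$ and restores $z_a$. Write the function as a formula in NOR and NOT, and copy each leaf to its own cleared scratch register. Evaluate the formula there, clear the target, and copy the result to it.
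\end{proof}

\subsection*{The program}
Use one register for each bit of the code and one for each check. The \emph{routine} of a check stores the parity of its $\Delta$ bits in its register. The routine of a bit flips that bit if more than $16$ of its check registers hold $1$. By Lemma \ref{lem:routine}, each routine needs at most $J$ instructions and $J$ scratch registers, for a constant $J$.

Assume $n\ge J/\epsilon$. List all the check routines followed by all the bit routines, and cut the list into batches of $\lfloor\epsilon n/J\rfloor$ routines, the last possibly shorter. Routines in the same batch use disjoint scratch registers, which are reused in later batches. In total $R\le(1+2\epsilon)n$ registers suffice.

A \emph{sweep} is the sequence $[1],[2],\dots,[R]$. A \emph{frame} consists of two sweeps followed by one batch, and a \emph{cycle} consists of one frame for each batch, in order. Without faults, two sweeps restore every register, and the second sweep outputs their contents. We call this second sweep a \emph{replay}. The program repeats the cycle forever.

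A frame lasts at most $(2+5\epsilon)n\le3M$ steps. Consecutive uses of a register are at most
\[
G=(1+3\epsilon)n
\]
steps apart. The number of batches is bounded by a constant. Hence there is a constant $D\ge1$ such that the cycle has length $P\le Dn$ and each register occurs at most $D$ times in it.

\begin{lemma}\label{lem:cycle}
Let $L=32\Delta^2$. Suppose that a cycle begins with the bit registers within distance $\rho n/2$ of a codeword, and contains at most $\rho n/(4L)$ faults. Then it ends with them within distance $\rho n/2$ of that codeword, and every replay in it displays a word within distance $\rho n$.
\end{lemma}

\begin{proof}
Consider the bipartite graph of bits and checks. Assign a fault in a routine to the vertex whose routine it is. Assign a fault in a sweep to the vertex whose register is being read. Sweep faults on scratch registers have no effect, by Lemma \ref{lem:routine}. A fault assigned to a vertex can directly damage only scratch registers and the registers of that vertex and its neighbors.

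Suppose that bit $a$ is at distance more than $3$ from every fault. All bits within distance $2$ of $a$ then keep their initial values while the check routines run. The checks of $a$ therefore receive the parities of the initial word, and keep them. Thus, outside routines and pairs of sweeps, bit $a$ holds its initial value until its own routine, and afterwards holds the value given by a perfect decoding round.

At most $L$ bits lie within distance $3$ of any vertex, so at most $\rho n/4$ bits are exceptions. By Lemma \ref{lem:code}, the cycle ends with at most $\rho n/4+\rho n/4$ errors. A replay has at most $\rho n/2+\rho n/4+\rho n/4$ errors.
\end{proof}

\section{A clock that maintains the program}

Choose sets $B_t$ of clock cells, with $t$ taken modulo $P$. The \emph{schedule} requires that at time $t$ exactly the clock cells in $B_t$ fire and the $t$th instruction is issued. For a clock or index cell $i$, let $\mathcal T_i$ be its scheduled firing times modulo $P$, and let
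\[
V_i=\bigcup_{t\in\mathcal T_i}B_{t-1}.
\]
Initially the synapses from $V_i$ to $i$ are on, all other excitatory synapses are off, and the activity is as scheduled.

\begin{lemma}\label{lem:clock}
Let $\nu\ge32$ and $\beta\ge1$. Suppose that $|B_t|e^{-\lambda P}\ge\nu$ for all $t$, and that $|B_{t-1}\cap V_i|\le8$ whenever $t\notin\mathcal T_i$. With bias $-\nu/2$, the clock and index cells follow the schedule up to time $T$, except with probability at most $6dTe^{-\nu/32}$.
\end{lemma}

\begin{proof}
Suppose the schedule has been followed before time $t$. No synapse to $i$ from outside $V_i$ has been turned on. So if $t\notin\mathcal T_i$, the input to $i$ is at most $8\le\nu/4$.

If $t\in\mathcal T_i$, every synapse from $B_{t-1}$ to $i$ was turned on one period earlier, or was on initially if less than a period has elapsed. The number that have escaped turnover since then is binomial with mean at least $\nu$. By the Chernoff bound, it is less than $3\nu/4$ with probability at most $e^{-\nu/32}$.

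A first departure from the schedule thus requires either this event or $|\xi_i(t-1)|\ge\beta\nu/4$. Both are defined by the resets and the noise alone. A union bound over the $2d$ cells and $T$ steps completes the proof.
\end{proof}

\begin{lemma}\label{lem:sets}
Suppose that $3\le P\le Dd$, that each index cell fires at most $D$ times per period, and that $d$ is sufficiently large. Then the sets can be chosen with $|B_t|\ge d^{1/4}$ for all $t$ and $|B_{t-1}\cap V_i|\le8$ whenever $t\notin\mathcal T_i$.
\end{lemma}

\begin{proof}
Put each clock cell in each $B_t$ independently with probability $2d^{-3/4}$. By Chernoff bounds, with probability $1-o(1)$ we have $d^{1/4}\le|B_t|\le3d^{1/4}$ and $|\mathcal T_i|\le3Dd^{1/4}$ for all $t$ and $i$. Define
\[
V_{i,t}=B_{t-2}\cup\bigcup_{t'\in\mathcal T_i\setminus\{t-1,t\}}B_{t'-1}.
\]
This set is independent of $B_{t-1}$, contains $V_i$ if $t\notin\mathcal T_i$, and has size at most $12D\sqrt d$ on the preceding event. The probability that it has at most this size and shares nine or more cells with $B_{t-1}$ is at most $(24Dd^{-1/4})^9$. There are at most $2Dd^2$ pairs $(i,t)$, so the total failure probability is $o(1)$.
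\end{proof}

\section{Capacity and lifetime}

\subsection*{Faults}
For each content cell, take the codeword whose information positions hold that cell's entries in the $M$ patterns. Initialize all its synapses from each bit register to the corresponding bit, and its other synapses to $0$. These values define the initial $z_a$. Put $\mu=me^{-\lambda G}$ and give content cells the bias $\mu/2$.

Declare a scheduled instruction faulty for a content cell if either of the following holds:
\begin{itemize}
\item for some register in the instruction, fewer than $3\mu/4$ of its $m$ synapses to the cell have escaped turnover since its previous use (or since time $0$);
\item the cell's noise satisfies $|\xi|\ge\beta\mu/4$.
\end{itemize}
While the schedule is followed, an instruction that is not faulty has its intended effect. The inhibition is $0$ if all its registers hold $0$, and is at least $3\mu/4$ otherwise.

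Distinct instructions involve disjoint sets of resets and noise variables, so faults are independent. Each has probability at most
\begin{equation}\label{eq:fault}
f=2e^{-\mu/32}+2e^{-\beta\mu/4}.
\end{equation}
When $m=1$ we may instead take $f=2\lambda G+2e^{-\beta\mu/4}$.

Suppose that $f\le(\rho/(4eDL))^2$, and let $j$ be the least integer above $\rho n/(4L)$. The probability that a given cell has at least $j$ faults in a given cycle is at most
\begin{equation}\label{eq:tail}
\binom Pjf^j\le\Big(\frac{4eDLf}{\rho}\Big)^j\le f^{j/2}\le f^{\rho n/(8L)}.
\end{equation}
Assume that this never happens and that the schedule is followed. Then Lemma \ref{lem:cycle} applies to every cycle by induction. In each replay, each cell makes at most $\rho n\le\epsilon M$ errors on the bit registers, and repeated decoding rounds recover its codeword exactly. These are properties (i) and (ii).

\subsection*{Proof of Theorem \ref{thm:net}}
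It remains to choose $n$ and $m$. Write $\alpha=\lambda d$.

\emph{Slow turnover: $\alpha\le1/A$.} Take $m=1$, and let $n$ be the largest multiple of $\Delta$ with $(1+2\epsilon)n\le d$. Then $M\ge(1-4\epsilon)d\ge(1-4\epsilon)\ln(1+\alpha)/\lambda$. Since $\lambda G\le2/A$, we have $\mu\ge1/2$ and $f\le4/A+2e^{-A/8}$. For large $A$, the bound \eqref{eq:tail} applies and is $\exp(-\Omega(d))$. Also $\lambda P\le D/A\le\frac18\ln d$. Lemmas \ref{lem:sets} and \ref{lem:clock} therefore apply with $\nu=d^{1/8}$.

\emph{Fast turnover: $A\le\alpha\le d^{1/(8D)}$.} Let $n$ be the largest multiple of $\Delta$ for which $G\le(1-\epsilon)(\ln\alpha)/\lambda$, and take $m=\lfloor d/R\rfloor$. For large $A$,
\begin{equation}\label{eq:fast}
n\ge(1-5\epsilon)\frac{\ln(1+\alpha)}{\lambda},\qquad
m\ge\frac{\alpha}{2\ln\alpha},\qquad
\mu\ge\frac{\alpha^{\epsilon}}{2\ln\alpha}\ge\alpha^{\epsilon/2}.
\end{equation}
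In particular $J/\epsilon\le n\le d$, and $M\ge(1-6\epsilon)\ln(1+\alpha)/\lambda$. By \eqref{eq:fault}, $f\le e^{-\mu/64}$, which is small enough for \eqref{eq:tail}. Since $n\mu\ge\lambda^{-1}\alpha^{\epsilon/2}\ge d^{\epsilon/2}$, that bound is $\exp(-\Omega(d^{\epsilon/2}))$. Also $\lambda P\le D\ln\alpha\le\frac18\ln d$, so the clock again works with $\nu=d^{1/8}$.

\emph{Very fast turnover: $\alpha\ge A$ and $\alpha>d^{1/(8D)}$.} Here faults are so rare that no code is needed. Choose $n$ as in the previous case, store the patterns directly in $R=M=n$ registers, and take $m=\lfloor d/n\rfloor$. Let the program be one sweep, so that $P=n$ and every second sweep is a replay. The bounds \eqref{eq:fast} still hold, and give $\mu\ge d^{\epsilon/(16D)}$. By \eqref{eq:fault}, the probability of any fault by time $T$ is at most $4NTe^{-\mu/32}$. Choose the $B_t$ disjoint and of size $m$. Each clock or index cell fires at most once per period, so the overlaps in Lemma \ref{lem:clock} are empty and it applies with $\nu=\mu$.

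In each case, summing over cells and over cycles or steps gives a failure probability of at most $NT\exp(-d^c)$, for a constant $c>0$ and all $d\ge A$. \qed

\subsection*{Proof of Theorem \ref{thm:law}(b) and (c)}
Since $\lambda\le1$, we have $\Phi\ge N\ln(1+d)$. Moreover $\alpha\le2\ln(1+\alpha)$ for $\alpha\le1$, and $1+\ln\alpha\le2\ln(1+\alpha)$ for $\alpha\ge1$. Part (a) thus gives $C_T\le2N+2\Phi\le3\Phi$ for large $d$. It also gives $C_T\le(1+o(1))\Phi$ in the limits of part (c).

For the lower bounds, store uniformly random patterns in the network of Theorem \ref{thm:net}. Since $M\le d\le T$, a complete replay occurs between times $T$ and $8T$. It depends on the patterns only through $Z(T)$. Data processing and Fano's inequality give
\begin{equation}\label{eq:fano}
I_T\ge\big(1-8NTe^{-d^c}\big)(N-2d)M-1 .
\end{equation}
As $\epsilon$ is arbitrary, this proves (c).

For (b), use the constants of Theorem \ref{thm:net} for $\epsilon=1/2$, and apply it with a smaller degree $d'$. Take $d'=\lfloor d/4\rfloor$ if $\lambda\lfloor d/4\rfloor\ge A$, and $d'=\lfloor\lfloor d/4\rfloor/A^2\rfloor$ otherwise. In the second case $\lambda d'\le1/A$. For large $d$ we have $d'\ge\max(A,d/(8A^2))$ and $N-2d'\ge N/2$. By concavity, $\ln(1+\lambda d')\ge(d'/d)\ln(1+\lambda d)$. Thus \eqref{eq:fano}, with $d'$ in place of $d$, proves (b) for a sufficiently small absolute constant $c$. \qed

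\section{The heat needed to keep information}

We prove Theorem \ref{thm:heat}. The argument is related to known bounds on the cost of holding a system out of equilibrium \cite{HZE}, here applied conditionally on the activity. In this section entropies and relative entropies are in nats, while $I_T$ remains in bits.

Fix the initial state, and let $\pi_t$ be the law of $Z(t)$. For $t>0$ it is positive on all reachable states. The master equation gives the usual expression for entropy production \cite{Schnakenberg}:
\begin{equation}\label{eq:ep}
\frac{d}{dt}\big(H(\pi_t)+Q_t\big)=\sum_{\{z,z'\}}\big(\pi_t(z)k(z,z')-\pi_t(z')k(z',z)\big)\ln\frac{\pi_t(z)k(z,z')}{\pi_t(z')k(z',z)} .
\end{equation}
The sum is over pairs joined by a transition. Every term is nonnegative, and we keep only those that change a synapse.

Let $q_{x,e}$ be the Bernoulli law with mean $k_e^+(x)/(k_e^+(x)+k_e^-(x))$, and let $q_x=\prod_eq_{x,e}$. Fix $x$ and the states $w_{-e}$ of the synapses other than $e$, and let $g$ be the conditional law of $w_e$. The corresponding term of \eqref{eq:ep} equals
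\[
\pi_t(x,w_{-e})\,\big(k_e^+(x)+k_e^-(x)\big)\big[\mathrm{KL}(g\|q_{x,e})+\mathrm{KL}(q_{x,e}\|g)\big]
\ \ge\ \lambda\,\pi_t(x,w_{-e})\,\mathrm{KL}(g\|q_{x,e}).
\]
Sum these terms. Because $q_x$ is a product and $\sum_eH(w_e\mid x,w_{-e})\le H(w\mid x)$, the right side of \eqref{eq:ep} is at least
\[
\lambda\sum_x\pi_t(x)\,\mathrm{KL}\big(\pi_t(\cdot\mid x)\,\|\,q_x\big).
\]
Now average over the initial state. Since $q_x$ does not depend on it, the average is at least $\lambda I(Z(0);w(t)\mid x(t))$. For $t\le T$, the chain rule and data processing show that this is at least $\lambda(I_T-N)\ln2$. Integrating gives
\[
\lambda T(I_T-N)\ln2\le H(Z(T)\mid Z(0))+Q_T\le(N+S)\ln2+Q_T .
\]
Under detailed balance the heat telescopes to the expected drop in energy, which proves the last assertion. \qed

\section{Noisy neurons}

We prove Theorem \ref{thm:noise}. Implied constants depend only on $p$. By \eqref{eq:basic}, it suffices to find $\Omega$, independent of $Z(0)$, such that the final states of the synapses following any one rule have entropy $O(Nd^{2/3}\ln^3d)$ given $\Omega$. We can then combine these variables, sum over the $r$ rules, and add $N$ bits for the activity.

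Fix a rule $(u,v)$ and absorb turnover into it. Then $q=\max(u+v)\ge1-e^{-\lambda}\ge\lambda/2$. Consider the window consisting of the last
\[
s=2\Big\lceil\frac{\ln d}{p^2q}\Big\rceil
\]
steps, which exists by the assumption on $T$. Put $\Lambda=qs$, so that $\ln d\le\Lambda=O(\ln d)$. In each pair of steps, given the past, the presynaptic and postsynaptic values that maximize $u+v$ occur in succession with probability at least $p^2$. A synapse therefore avoids being overwritten throughout the window with probability at most $(1-p^2q)^{s/2}\le1/d$.

\subsection*{Fast plasticity}
Suppose $q\ge d^{-2/3}$. Implement each synaptic update in the window with an independent uniform random variable, and let $\Omega$ contain these variables. Together with the activity in the window, they determine which synapses are overwritten and their final values. The remaining synapses cost one bit each. The entropy is at most $N(s+1)+S/d=O(Nd^{2/3}\ln d)$.

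\subsection*{Slow plasticity}
Suppose $q<d^{-2/3}\le1/2$, and number the steps of the window $1,\dots,s$. We use a discrete form of the random time-change representation of Markov processes \cite{EK}.

Give each synapse two independent unit-rate Poisson processes $\Pi^0,\Pi^1$ on the positive half-line. At step $t$, once the activity has determined $u$ and $v$, define lengths $\ell^0_t,\ell^1_t\ge0$ by
\[
e^{-\ell^0_t}=1-v,\qquad e^{-\ell^0_t-\ell^1_t}=1-u-v .
\]
Their sum is at most $2q$. For $a=0,1$, inspect the next interval of length $\ell^a_t$ in $\Pi^a$. Set the synapse to $0$ if a point of $\Pi^0$ is found, and otherwise set it to $1$ if a point of $\Pi^1$ is found. The lengths are chosen before the intervals are inspected. By induction, given the history at the end of any step, the uninspected parts are independent unit-rate Poisson processes. Hence this procedure has the correct law. Write $U^a(t)=\sum_{t'\le t}\ell^a_{t'}$ for the length inspected so far.

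Independently of everything else, sample each step with probability $\varphi=qd^{2/3}$. Let $\Omega$ contain the Poisson processes and the sampled times. Let $Y$ record the activity of all neurons before and after each sampled step, so that
\begin{equation}\label{eq:sample}
H(Y\mid\Omega)\le2Ns\varphi=2N\Lambda d^{2/3}.
\end{equation}
We show that $\Omega$ and $Y$ nearly determine each synapse.

Fix a synapse. From $\Omega$ and $Y$ we can compute $\widehat U^a(t)=\varphi^{-1}\sum\ell^a_{t'}$, where the sum is over sampled $t'\le t$. Given the network's trajectory, $\widehat U^a-U^a$ has independent centered increments. They are bounded by $b=2d^{-2/3}$ and have total variance at most $V=4\Lambda d^{-2/3}$. Put $\eta=4\Lambda d^{-1/3}$. The maximal form of Bernstein's inequality \cite{Freedman} gives, for $d\ge8$,
\[
P\Big(\max_t|\widehat U^a(t)-U^a(t)|\ge\eta\Big)\le2\exp\Big(-\frac{\eta^2}{2V+2b\eta}\Big)\le2e^{-\Lambda}\le\frac2d .
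\]

A point $y$ of $\Pi^a$ is found at the first step $\tau(y)$ with $U^a\ge y$. Estimate this by the first $t\in\{0,\dots,s\}$ with $\widehat U^a(t)\ge y-\eta$, and call the estimate $\hat\tau(y)$. Either time is infinite if there is no such step. Guess that the final state of the synapse is the type $a$ of a point with the largest finite $\hat\tau$, and guess $0$ if there is none. The estimate is deliberately early, so that mistakes can be charged to points that the network has not yet seen.

Consider four exceptional events.
\begin{enumerate}
\item No point is found in the window. This has probability at most $1/d$.
\item One of the estimates $\widehat U^a$ errs by $\eta$ or more. This has probability at most $4/d$.
\item Two points are found in the same step. This has probability at most $s(2q)^2=4\Lambda q$.
\item At the end of the window, or at the end of a step in which a point is found, one of the two processes has a point in its next uninspected interval of length $2\eta$. At each such time the conditional probability is at most $4\eta$. The expected number of such times is at most $\Lambda+1$, so the event has probability at most $4\eta(\Lambda+1)$.
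\end{enumerate}

Suppose none of these occurs. Then $\hat\tau(y)\le\tau(y)$ for every point. Moreover, if $y\in\Pi^a$ has finite $\hat\tau(y)$, then $U^a(t)\ge y-2\eta$ for all $t\ge\hat\tau(y)$. Since the fourth event does not occur at the end of the window, the points with finite $\hat\tau$ are exactly those that are found. Let $y^*$ be the last point found and $y$ any other found point, so that $\tau(y)<\tau(y^*)$. If $\hat\tau(y^*)\le\hat\tau(y)$, then at the end of step $\tau(y)$ the point $y^*$ is uninspected and lies within $2\eta$ of the inspected part. This is again the fourth event. Therefore $y^*$ has strictly the largest finite estimate, and the guess is correct.

The guess is thus wrong with probability at most $\delta=O(d^{-1/3}\ln^2d)$. For large $d$, Fano's inequality bounds the entropy of the synapse given $\Omega$ and $Y$ by the binary entropy of $\delta$, which is $O(d^{-1/3}\ln^3d)$. Summing over at most $Nd$ synapses and adding \eqref{eq:sample} completes the proof. \qed

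\end{document}
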